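# Recursive selective reweighting for recovery from dense errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Identification by sparse optimization must fit a model that generated only a small part of the data, with regressors that the user cannot choose. The paper treats this problem when the other data carry centered Gaussian errors of unknown and arbitrary variances. We propose a reweighted scheme that reads $N$ data once to estimate $p$ parameters. Its prediction error exceeds the noise level, plus a prescribed tolerance, at only about $p^{3/4}N^{1/4}$ instants. This holds for all regressors and variances, even those that depend on past outputs. The bound is proved in a stronger form, which we show to be optimal up to a constant factor. It follows that, for every $m\times n$ matrix $A$ of full row rank, a vector $x$ with any support and Gaussian nonzero entries is recovered from $Ax$ in polynomial time when $\|x\|_0<\mathrm{spark}(A)-\tilde O((n-m)^{3/4}n^{1/4})$. It also follows that a rarely active mode of a dynamical system can be identified exactly under a rank condition alone.**

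***Index Terms*—Sparsity, reweighting, spark, robust regression, heteroskedasticity, hybrid systems.**

## I. Introduction

This paper considers the estimation of $\theta\in\mathbb R^p$ from the data

$$y_i=\theta^\top\varphi_i+e_i,\qquad i=1,\dots,N,\tag{1}$$

where the regression vector $\varphi_i$ may contain past inputs and outputs. In the approach of Bako [2] to hybrid system identification, $\theta$ describes one mode, and $e_i=0$ when this mode is active. Le, Lauer and Bloch [1] find these instants by selective $\ell_1$ minimization (S$\ell_1$M), which repeatedly discards the largest error. Their application has two difficult features: most errors are nonzero, and the matrix is imposed by the system. Their recovery theorem covers neither. We ask how many exact equations are needed when nothing is assumed on the regressors or on the location of the errors.

**Related work.** Convex estimators can correct a majority of random errors [5], [6]. About $\sqrt{pN}$ accurate data suffice when the regressors are Gaussian or well spread [7]. Dynamical systems attacked at independent random times are treated in [8]. For the scalar mean with unknown variances, the critical number of accurate data is $N^{1/4}$ [9], [10].

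The closest result is due to Compton and Schramm [11]. From an algorithm for heteroskedastic regression, they obtain exact recovery with about $p^{3/4}N^{1/4}$ exact data in a model with Gaussian regressors. They also give a nearly matching statistical query lower bound.

The guarantees known to us for arbitrary matrices need the errors to be in the minority and randomly located. In [12], each datum is corrupted with probability below $1/2$ and about $p^3$ independent data are used. In [13], the support is small and uniformly random.

**Contribution.** Sect. II-B proposes a scheme that costs $O(p^2)$ operations per datum. It reaches the order $p^{3/4}N^{1/4}$ for arbitrary and adaptively chosen regressors and variances (Theorem 1). The bound is optimal among all recursive predictors, including its logarithmic factors (Theorem 2). It yields a sparse recovery condition that involves the matrix only through its size and spark (Theorem 3). Sect. III applies the scheme to hybrid systems, and Sect. IV gives two examples.

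The recursion has the form of the score-function filter of Masreliez [14]. Its potential is the one used for least squares in stochastic regression [15], and is related to the density potentials of [16]. The new ingredients are the gains and an inequality that they satisfy at all noise levels simultaneously.

## II. Sparse recovery

Consider a system $Ax=b$, where $A\in\mathbb R^{m\times n}$ has rank $m<n$. The spark of $A$ is the least size of a linearly dependent set of columns. A solution with fewer than $\mathrm{spark}(A)/2$ nonzero entries is the sparsest one [4], but $\ell_1$ minimization may fail far below this level.

Let the columns of $\Phi\in\mathbb R^{n\times p}$, $p=n-m$, form a basis of $\mathrm{Ker}(A)$. Any solution $y$ differs from the sought solution $x_0$ by some $\Phi\theta$. This is (1) with $N=n$, with $e=x_0$, and with the rows of $\Phi$ as regressors. We therefore work with (1). Below, $\|\cdot\|$ is the Euclidean norm and logarithms are natural.

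Throughout, $\theta$ is fixed with $\|\theta\|\le R$, and $(\mathcal F_i)$ is a filtration such that $\varphi_i$ is $\mathcal F_{i-1}$-measurable and $e_i$ is $\mathcal F_i$-measurable.

**Assumption 1.** *Given $\mathcal F_{i-1}$, the error $e_i$ has law $\mathcal N(0,\sigma_i^2)$, where $\sigma_i\ge0$ is $\mathcal F_{i-1}$-measurable.*

The $\sigma_i$ are never observed, and $\sigma_i=0$ marks an exact equation. Scale mixtures of Gaussians, such as Laplace or Cauchy errors, are covered by placing the random scale in $\mathcal F_{i-1}$.

### A. The earlier reweighted approaches

The scheme of [3] gives a residual $r_i$ the weight $1/(|r_i|+\epsilon)$ and leaves the choice of $\epsilon$ open. S$\ell_1$M avoids this parameter by using weights in $\{0,1\}$. In both schemes, residuals are measured on a common scale. A wrong equation of high leverage can then keep a zero residual forever, as Sect. IV-A shows. The scheme below compares each residual with the current uncertainty in the direction of its own regressor.

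### B. Recursive selective reweighting

Algorithm 1 depends on a tolerance $\varepsilon\in(0,R]$ and on two gains $f,g:\mathbb R\to\mathbb R$, with $f$ bounded and $|g|\le1/2$.

---

**Algorithm 1** Recursive selective reweighting

**Require:** the data, $R$, $\varepsilon$, $f$ and $g$.

- Initialize $\hat\theta_1=0$ and $P_1=R^2I_p$.
- **For** $i=1,\dots,N$:
  - Compute $r_i=y_i-\hat\theta_i^\top\varphi_i$ and $s_i=(\varphi_i^\top P_i\varphi_i)^{1/2}$.
  - Set $w_i=1$ if $|r_i|\le\varepsilon\|\varphi_i\|$, and $w_i=0$ otherwise.
  - If $s_i\le\varepsilon\|\varphi_i\|/\sqrt N$, keep $\hat\theta_{i+1}=\hat\theta_i$ and $P_{i+1}=P_i$.
  - Otherwise call $i$ *active*, let $t_i=r_i/s_i$, and set
$$\hat\theta_{i+1}=\hat\theta_i+f(t_i)\frac{P_i\varphi_i}{s_i},\qquad P_{i+1}=P_i-\frac{g(t_i)}{1+g(t_i)}\,\frac{P_i\varphi_i\varphi_i^\top P_i}{s_i^2}.$$
- **Return** the $\hat\theta_i$ and $W=\mathrm{diag}(w_1,\dots,w_N)$.

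---

Define

$$D=p\log\frac{NR}{\varepsilon},\qquad\Lambda=\log\Big(e+\frac ND\Big),\qquad\Delta=D^{3/4}N^{1/4}\Lambda^{1/2}.\tag{2}$$

We assume $N\ge3$, so that $D\ge1$. We also assume $D\le N$, since the upper bounds below are otherwise trivial. With $\psi_\nu(t)=t(1+t^2)^{-\nu}$, the default gains are

$$f=c\,\psi_{3/4}+\kappa\,\psi_{1/2},\quad g=f',\quad c=10^{-5}\Big(\frac DN\Big)^{1/4}\Lambda^{-1/2},\quad\kappa=2400\,c^2\log\frac1c.\tag{3}$$

Since $c\le10^{-5}$ and $1\le\log(1/c)\le13\Lambda$, we have

$$c^2\le\kappa\le c,\qquad12\kappa^2\le D/N.\tag{4}$$

Each update is thus a preconditioned gradient step on a smoothed sum of the $\ell_{1/2}$ and $\ell_1$ penalties. The smoothing parameter, which plays the part of $\epsilon$ in [3], is $s_i$. The gain $g$ is negative for large residuals, so $P_i$ can also grow. No attempt is made to optimize the constants.

*1) A deterministic bound:* Let

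$$d_i=(\theta-\hat\theta_i)^\top\varphi_i,\qquad V_i=(\theta-\hat\theta_i)^\top P_i^{-1}(\theta-\hat\theta_i).$$

At an active instant let $z_i=d_i/s_i$, so that $t_i=z_i+e_i/s_i$. At an inactive instant, the Cauchy–Schwarz inequality gives

$$d_i^2\le s_i^2V_i\le\varepsilon^2\|\varphi_i\|^2V_i/N.\tag{5}$$

The next result reduces the analysis to the scalar function

$$G(t,z)=2zf(t)+(1-z^2)g(t)-3f(t)^2-(1+z^2)g(t)^2.$$

**Proposition 1.** *For all data and all $0\le j\le N$,*

$$V_{j+1}+\sum_{i\le j,\ i\ \mathrm{active}}G(t_i,z_i)\le3D.\tag{6}$$

*Suppose moreover that $\mathbb E[G(t_i,z_i)\mid\mathcal F_{i-1}]\ge\gamma_i-D/N$ at active instants, with $\gamma_i\ge0$. Then*

$$\mathbb E\sum_{i\ \mathrm{active}}\gamma_i\le4D,\qquad\max_i\mathbb EV_i\le4D,\tag{7}$$

*and the expected number of inactive instants with $|d_i|>\varepsilon\|\varphi_i\|$ is at most $4D$.*

*Proof:* Let $i$ be active, and write $f,g,z$ for $f(t_i),g(t_i),z_i$. The matrix inversion lemma gives

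$$P_{i+1}^{-1}=P_i^{-1}+g\,\varphi_i\varphi_i^\top/s_i^2.\tag{8}$$

Hence $P_{i+1}$ is positive definite, $\det P_{i+1}=\det P_i/(1+g)$, and

$$V_{i+1}=V_i-2zf+f^2+g(z-f)^2.$$

Let $\Psi_i=V_i+\log\det(P_i/R^2)$. Using $-\log(1+g)\le-g+g^2$ and $-2fgz\le f^2+g^2z^2$, we obtain

$$\Psi_{i+1}-\Psi_i\le-2zf-(1-z^2)g+(2+g)f^2+(1+z^2)g^2\le-G(t_i,z_i).$$

The potential does not change at inactive instants, and $\Psi_1\le1\le D$. By (8) and the definition of an active instant,

$$R^2P_{j+1}^{-1}\preceq\Big(1+\frac{N^2R^2}{2\varepsilon^2}\Big)I_p\preceq\Big(\frac{NR}\varepsilon\Big)^2I_p.$$

Thus $\Psi_{j+1}\ge V_{j+1}-2D$, and summing proves (6).

All terms in (6) are bounded random variables, because $z_i^2\le V_i$ and $V_{i+1}\le\frac32(\sqrt{V_i}+\sup|f|)^2$. Taking expectations gives (7). The last claim follows from (5) and $\Pr(V_i>N)\le4D/N$. ■

*2) Bound on the prediction errors:* We measure each prediction error against the unknown noise level of the same datum:

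$$\mathcal L_i=\min\Big\{1,\ \frac{|d_i|}{\sigma_i+\varepsilon\|\varphi_i\|}\Big\}^{3/2},\qquad\text{with }0/0=0.$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 with the gains (3) satisfies*

$$\mathbb E\sum_{i=1}^N\mathcal L_i\le C\Delta,$$

*where $C\ge1$ is an absolute constant.*

*Proof:* Let $i$ be active. Given $\mathcal F_{i-1}$, we have $t_i\sim\mathcal N(z,\sigma^2)$ with $z=z_i$ and $\sigma=\sigma_i/s_i$. By Lemma 3 in Appendix A, Proposition 1 applies with

$$\gamma_i=\frac c{30}\,\frac{1+z^2}{(1+z^2+\sigma^2)^{3/4}}\ge\frac c{30}\Big(\frac{1+z^2}{1+z^2+\sigma^2}\Big)^{3/4}\ge\frac c{60}\,\mathcal L_i.$$

The last step holds because the ratio in parentheses equals $1$ if $\sigma=0$, and is at least $\frac12\min\{1,z^2/\sigma^2\}$ otherwise. So the active instants contribute at most $240D/c=240\cdot10^5\Delta$.

At an inactive instant, $\mathcal L_i\le(V_i/N)^{3/4}$ by (5). By Jensen's inequality and (7), these instants contribute at most $N(4D/N)^{3/4}\le3\Delta$. ■

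In particular, the expected number of instants with $|d_i|>\sigma_i+\varepsilon\|\varphi_i\|$ is at most $C\Delta$. More generally, suppose that $M\gg\Delta$ of the data have $\sigma_i+\varepsilon\|\varphi_i\|\le\sigma$. By Markov's inequality, most of them are predicted with an error of order

$$\sigma(\Delta/M)^{2/3}=\sigma\,(D^3N/M^4)^{1/6}\Lambda^{1/3}.$$

Up to logarithms, this extends the scalar rate of [10] to all regressors. The algorithm knows neither $M$ nor $\sigma$.

*3) Optimality:* No method does better, whatever its computational cost (proof given in Appendix B).

**Theorem 2.** *Let $N\ge\max\{D,21\}$ and $\varepsilon\le R/N$. Consider any rule, possibly randomized, that predicts $\theta^\top\varphi_i$ from $\varphi_1,\dots,\varphi_i$ and $y_1,\dots,y_{i-1}$, and let $d_i$ be its error. There are a vector $\theta$ with $\|\theta\|\le R$, fixed unit regressors and fixed variances for which*

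$$\mathbb E\sum_{i=1}^N\mathcal L_i\ge c_0\Delta,$$

*where $c_0>0$ is an absolute constant.*

*4) Sparse recovery condition:* We now show that the weights $w_i$ select almost all the exact equations and no others. Let $I_0=\{i:\sigma_i=0\}$ and $Z=\{i:w_i=1\}$.

**Proposition 2.** *Under Assumption 1, suppose that every nonzero $\sigma_i$ is at least $\sigma_{\min}\|\varphi_i\|$, where $0<\sigma_{\min}\le R$. Let $\delta\in(0,1)$ and $\varepsilon=\delta\sigma_{\min}/N$. With probability at least $1-2\delta$,*

$$Z\subseteq I_0\qquad\text{and}\qquad|I_0\setminus Z|\le C\Delta/\delta.$$

*Proof:* If $\sigma_i>0$, the conditional density of $r_i$ is at most $1/(2\sigma_i)$, so $\Pr(i\in Z\mid\mathcal F_{i-1})\le\delta/N$. Hence $Z\subseteq I_0$ with probability at least $1-\delta$. If $i\in I_0\setminus Z$, then $|d_i|=|r_i|>\varepsilon\|\varphi_i\|$ and $\mathcal L_i=1$. Theorem 1 and Markov's inequality give the second claim. ■

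**Theorem 3.** *Let $A\in\mathbb R^{m\times n}$ have rank $m<n$. Let $x_0$ have any fixed support, on which its entries are independent centered Gaussians with unknown standard deviations in $[\sigma_{\min},1]$. For $\delta\in(0,1/4)$, define $\Delta$ as in (2) with $N=n$ and $D=(n-m)\log\frac{n^3}{\delta^3\sigma_{\min}}$. If*

$$\|x_0\|_0<\mathrm{spark}(A)-C\Delta/\delta,\tag{9}$$

*then $x_0$ is recovered exactly from $b=Ax_0$, with probability at least $1-4\delta$, in $O(n^3)$ operations on real numbers.*

*Proof:* Take $\Phi$ with orthonormal columns, so that $\|\varphi_i\|\le1$. Draw $h\sim\mathcal N(0,\tau^2I_p)$ with $\tau=\sqrt n/\delta$. With $A^+$ the pseudoinverse of $A$, compute

$$y=A^+b+\Phi h=\Phi\theta+x_0,\qquad\text{where }\theta=h-\Phi^\top x_0.$$

Run Algorithm 1 on these data with $R=n/\delta^2$ and $\varepsilon=\delta\sigma_{\min}/n$.

The law of $(x_0,\theta)$ is within total variation distance $\mathbb E\|x_0\|/(2\tau)\le\delta$ of the law in which $\theta\sim\mathcal N(0,\tau^2I_p)$ is independent of $x_0$. Under the latter, $\Pr(\|\theta\|>R)\le\tau\sqrt n/R=\delta$, and Proposition 2 applies conditionally on $\theta$ when $\|\theta\|\le R$.

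So, with probability at least $1-4\delta$, the complement $Z^c$ contains the support of $x_0$ and, by (9), has fewer than $\mathrm{spark}(A)$ elements. The selective problem

$$\min_x\|Wx\|_1\quad\text{s.t.}\quad Ax=b$$

then has value zero. Its minimizers are supported on $Z^c$, whose columns are independent. Hence $x_0$ is its only minimizer and is found by solving one linear system. ■

For instance, suppose that $\mathrm{spark}(A)=m+1$, that $n-m=o(n/\log n)$, and that $1/\sigma_{\min}$ is polynomial in $n$. Then (9) allows $\|x_0\|_0=(1-o(1))m$ with probability tending to one. This is asymptotically twice the worst-case uniqueness limit. Neither the coherence nor the conditioning of $A$ appears in (9).

## III. Hybrid system identification

We now return to (1) with $\varphi_i=[y_{i-1},\dots,y_{i-n_a},u_{i-1},\dots,u_{i-n_b}]^\top$. Suppose first that the system switches between a nominal mode, in which $e_i=0$, and any number of disturbed modes. In a disturbed mode, the output or the parameters receive a fresh centered Gaussian perturbation. The input and the mode may depend on the whole past, and the system need not be stable. Assumption 1 holds, and $I_0$ is the set of nominal instants.

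**Theorem 4.** *Under the hypotheses of Proposition 2, the following holds with probability at least $1-2\delta$. If $\{\varphi_i\}_{i\in I_0}$ still spans $\mathbb R^p$ after the removal of any $C\Delta/\delta$ or fewer of its elements, then $\theta$ is the unique minimizer of $\sum_iw_i|y_i-\vartheta^\top\varphi_i|$ over $\vartheta$.*

*The same holds for non-Gaussian errors, with $C\Delta$ replaced by $26\sqrt{DN}$, under the following conditions. Given $\mathcal F_{i-1}$, each $e_i$ is either zero, or has an even density that is nonincreasing on $[0,\infty)$ and at most $1/(2\sigma_{\min}\|\varphi_i\|)$. The gains are $f=\eta\psi_{1/2}$ and $g=f'$, with $\eta=\frac12\sqrt{D/N}$.*

*Proof:* By Proposition 2, the equations indexed by $Z$ are exact and have rank $p$. This proves the first part.

For the second part, note that $g(t)=\eta(1+t^2)^{-3/2}$, and let $F(z)=\mathbb E[f(z+e_i)\mid\mathcal F_{i-1}]$. The function $F$ is odd. Its derivative is even, nonnegative and nonincreasing on $[0,\infty)$, because convolution preserves these three properties. Hence $zF(z)\ge z^2F'(z)$. Using $f^2\le\eta^2$ and $g^2\le\eta g$, we get at $z=z_i$

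$$\mathbb E[G\mid\mathcal F_{i-1}]\ge(1-\eta)\big(zF(z)+F'(z)\big)-3\eta^2.$$

The first term is nonnegative and $3\eta^2\le D/N$, so Proposition 1 applies. At a nominal instant, with $T^2=1+z^2$,

$$zF(z)+F'(z)=\eta\,\frac{T^4-T^2+1}{T^3}\ge\frac{3\eta}4,$$

so $\gamma_i\ge3\eta/8$. Therefore $\mathbb E|I_0\setminus Z|\le32D/(3\eta)+4D\le26\sqrt{DN}$. The rest is as in Proposition 2 and the first part. ■

Some rank condition is unavoidable: if the nominal regressors do not span $\mathbb R^p$, the exact equations do not determine $\theta$.

If the other modes have fixed parameter vectors, the errors are not centered and Theorem 4 does not apply. Algorithm 1 still handles this case when the mode of interest is the more likely outcome at each instant. Nothing is then assumed on the other modes.

**Theorem 5.** *Suppose that $\Pr(e_i=0\mid\mathcal F_{i-1})\ge\frac12+\beta$ for all $i$, with $\beta>0$. With the gains*

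$$f(t)=\frac\beta3\,\frac{2t}{1+t^2},\qquad g(t)=\frac\beta3\,\frac{1-t^2}{1+t^2},$$

*the expected number of instants with $|d_i|>\varepsilon\|\varphi_i\|$ is at most $13D/\beta^2$.*

*Proof:* The vector $(f(t),g(t))$ has length $\beta/3$, and $(2z,1-z^2)$ has length $1+z^2$. They have the same direction when $t=z$, which is the case when $e_i=0$. So their inner product has conditional mean at least $2\beta\cdot\frac\beta3(1+z^2)$. The quadratic terms of $G$ total at most $\frac{\beta^2}3(1+z^2)$. Proposition 1 thus applies with $\gamma_i=\beta^2/3$, and gives the bound $12D/\beta^2+4D\le13D/\beta^2$. ■

## IV. Examples

### A. Sparse recovery example

Let $A=[a_1,a_2,I_m]$, where $a_1,a_2$ are unit vectors with $\|a_1-a_2\|_1<1$. Choose them so that all entries and all $2\times2$ minors of $[a_1,a_2]$ are nonzero. Then $\mathrm{spark}(A)=m+1$.

The vector $(1,-1,a_2-a_1)$ lies in $\mathrm{Ker}(A)$. Moving along it shows two facts about the iterates of S$\ell_1$M. While the first two weights both equal one, no minimizer has $x_1x_2<0$. Once one of them is zero, the other coordinate vanishes in every minimizer and is never selected. Hence S$\ell_1$M fails with probability at least $1/2$ on a vector with two independent centered Gaussian entries at positions $1$ and $2$.

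On the same matrix, for fixed $\delta$ and $\sigma_{\min}$, Theorem 3 covers every support of size up to $m-O(m^{1/4}\log^{5/4}m)$.

### B. Identification example

Take $n_a=0$, $n_b=p$ and the input $u_i=\sum_{j=1}^p\zeta_j^i$, with distinct $\zeta_j\in(0,1)$. This input dies out, and the regression matrix is arbitrarily ill conditioned when the $\zeta_j$ are close. However, any $p$ regressors form the product of a Vandermonde matrix and a generalized Vandermonde matrix with positive nodes, so they are independent. Under the hypotheses of Proposition 2, Theorem 4 recovers $\theta$ exactly from $p+C\Delta/\delta$ nominal instants, wherever they lie.

## V. Conclusions

The paper proposed a reweighted scheme whose smoothing parameter follows the uncertainty in the direction of each regressor. Its normalized prediction error has the optimal order for arbitrary regressors and unknown Gaussian variances. This gives exact recovery from a vanishing fraction of exact equations, under rank conditions only.

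Three limitations remain. Condition (9) is informative only when $n-m$ is small compared with $n/\log n$. The constants are large, and the scheme has not been tested numerically. Finally, a minority mode among modes with fixed parameters is not covered.

## Appendix

### A. Useful lemmas

In this subsection, $t\sim\mathcal N(z,\sigma^2)$ with $z\in\mathbb R$ and $\sigma\ge0$. We write $\rho=(1+z^2+\sigma^2)^{1/2}$ and $T=(1+t^2)^{1/2}$.

**Lemma 1.** *For $0<\nu\le1$,*

$$2z\,\mathbb E\psi_\nu(t)+(1-z^2)\,\mathbb E\psi_\nu'(t)\ge\frac{1+z^2}{30\,\rho^{2\nu}}.$$

*Proof:* Let $\omega$ have density $\omega^{\nu-1}e^{-\omega}/\Gamma(\nu)$ on $(0,\infty)$. Then $\psi_\nu(t)=\mathbb E_\omega[te^{-\omega t^2}]$ and $\mathbb E\omega=\nu$. Set

$$k=1+2\omega\sigma^2,\qquad S(\omega)=k^{-3/2}e^{-\omega z^2/k}.$$

A Gaussian integration gives $\mathbb E_t[te^{-\omega t^2}]=zS(\omega)$. The derivative of this expression in $z$ is $(1-2\omega z^2/k)S(\omega)$. The left-hand side of the lemma therefore equals $\mathbb E_\omega[S(\omega)B(\omega)]$, where

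$$B(\omega)=1+z^2-2z^2(1-z^2)\,\omega/k.$$

If $|z|\ge1$, then $B\ge1+z^2$. If $|z|<1$, then $S$ and $B$ are both nonincreasing, since $k$ and $\omega/k$ are nondecreasing. Chebyshev's association inequality then gives $\mathbb E[SB]\ge\mathbb ES\,\mathbb EB$, and $\mathbb EB\ge1+z^2-\nu/2$. In both cases,

$$\mathbb E[SB]\ge\tfrac12(1+z^2)\,\mathbb ES.$$

For $\omega\le\rho^{-2}$, we have $k\le3$ and $\omega(1+z^2)\le1$. Since $\Gamma(\nu+1)\le1$,

$$\mathbb ES\ge\frac{3^{-3/2}e^{-1}}{\Gamma(\nu)}\int_0^{\rho^{-2}}\omega^{\nu-1}d\omega\ge\frac{\rho^{-2\nu}}{15}.\qquad\blacksquare$$

**Lemma 2.** *We have $\mathbb ET^{-2}\le8/\rho$ and, for $0<c<1$, $\mathbb ET^{-1}\le8\log(1/c)/\rho+c^2$.*

*Proof:* We first show that $\Pr(T\le\tau)\le4\tau/\rho$ for $\tau\ge1$. Let $H=\max\{1,|z|,\sigma\}\ge\rho/2$. The claim is trivial if $\tau\ge H/2$. Otherwise $H$ equals $\sigma$ or $|z|$, and the claim is immediate if $\sigma=0$.

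If $H=\sigma$, the density of $t$ is at most $1/H$. If $H=|z|$, the interval $[-\tau,\tau]$ is at distance at least $H/2$ from $z$. The density there is at most $2/(\sqrt{2\pi e}\,H)\le1/H$, whatever $\sigma>0$. In both cases $\Pr(T\le\tau)\le2\tau/H\le4\tau/\rho$.

Now use $\mathbb ET^{-q}=q\int_1^\infty\tau^{-q-1}\Pr(T\le\tau)\,d\tau$. For $q=2$ this gives the first bound. For $q=1$, use the claim for $\tau\le c^{-2}$ and bound the probability by one for $\tau>c^{-2}$. ■

**Lemma 3.** *For the gains (3), we have $|g|\le1/2$ and*

$$\mathbb E\,G(t,z)\ge\frac c{30}\,\frac{1+z^2}{\rho^{3/2}}-\frac DN.$$

*Proof:* Lemma 1 with $\nu=3/4$ and $\nu=1/2$ gives

$$\mathbb E[2zf+(1-z^2)g]\ge\frac{1+z^2}{30}\Big(\frac c{\rho^{3/2}}+\frac\kappa\rho\Big).\tag{10}$$

We have $|\psi_\nu|\le T^{1-2\nu}$ and $|\psi_\nu'|=T^{-2\nu}|1-2\nu t^2/T^2|\le T^{-2\nu}$. With (4), this yields

$$f^2\le2c^2/T+2\kappa^2,\qquad|g|\le2c/T\le1/2.$$

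By Lemma 2 and (4),

$$\begin{aligned}\mathbb E[3f^2+(1+z^2)g^2]&\le\frac{48c^2\log(1/c)}\rho+6c^4+6\kappa^2+\frac{32c^2(1+z^2)}\rho\\&\le80c^2\log(1/c)\,\frac{1+z^2}\rho+\frac DN.\end{aligned}$$

Since $80c^2\log(1/c)=\kappa/30$, the first term in the last line is exactly the contribution of $\kappa$ to (10). Subtracting proves the lemma. ■

This cancellation explains the gains. The $\ell_{1/2}$ part detects accurate data at every scale, and the much smaller $\ell_1$ part pays for its variance.

### B. Proof of Theorem 2

As in the scalar lower bound of [9], we hide accurate data in a mixture of variances. Here the mixture has many scales, and it is repeated for each coordinate and each digit of $\theta$.

By scaling, take $R=1$. In this proof, let

$$J=\Big\lfloor\frac13\log\frac1\varepsilon\Big\rfloor,\quad n=\Big\lfloor\frac N{pJ}\Big\rfloor,\quad K=1+\lfloor\log_4n\rfloor,\quad\alpha=\frac{n^{-3/4}}{4\sqrt K},\quad h_l=\frac{4^{-l}}{\sqrt p}.$$

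The hypotheses give $J\ge1$, $D/12\le pJ\le D/3$, $n\ge\max\{3,N/D\}$ and $K\ge\Lambda/3$. Since $p\le N\le1/\varepsilon$, we also have $h_l\ge\varepsilon$ for $l\le J$.

**Step (i): a mixture with little information.** Let a random scale $\lambda$ equal $2^k$ with probability $\alpha2^{3k/2}$, for $0\le k<K$. These probabilities sum to less than $1/2$. With the remaining probability $\alpha_*$, let $\lambda=\sqrt n$.

Write $\phi_a$ for the density of $\mathcal N(0,a^2)$. The mixture density is $\pi=\alpha_*\phi_{\sqrt n}+q$, with $q=\alpha\sum_k2^{3k/2}\phi_{2^k}$. For $a\le a'\le\sqrt n$, a Gaussian integration gives

$$\int\frac{\phi_a'\phi_{a'}'}{\phi_{\sqrt n}}=\frac{\sqrt n}{(aa')^3}\Big(\frac1{a^2}+\frac1{a'^2}-\frac1n\Big)^{-3/2}\le\frac{\sqrt n}{a'^3}.$$

Hence

$$\int\frac{q'^2}{\phi_{\sqrt n}}\le\alpha^2\sqrt n\sum_{k,k'}2^{-3|k-k'|/2}\le3\alpha^2\sqrt n\,K=\frac3{16n},$$

and the Fisher information of $\pi$ satisfies

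$$\int\frac{\pi'^2}\pi\le\frac2n+4\int\frac{q'^2}{\phi_{\sqrt n}}\le\frac3n.$$

Since $\|\sqrt\pi-\sqrt\pi(\cdot-v)\|_{L^2}\le|v|\,\|(\sqrt\pi)'\|_{L^2}$, the Hellinger affinity between $\pi$ and its shift by $v$ obeys

$$\int\sqrt{\pi(x)\pi(x-v)}\,dx\ge1-\frac{3v^2}{8n}.\tag{11}$$

**Step (ii): the instance.** Draw independent uniform signs $\xi_{jl}$ and set $\theta_j=\sum_{l=1}^J\xi_{jl}h_l$, so that $\|\theta\|\le1$. For each coordinate $j$, present the blocks $l=1,\dots,J$ in this order. Block $(j,l)$ has $n$ data. Their regressor is the $j$th basis vector, and $\sigma_i=h_l\lambda_i$, where the $\lambda_i$ are independent copies of $\lambda$. Any remaining data come last and are arbitrary.

Fix an instant $i$ in block $(j,l)$, and condition on all signs except $\xi_{jl}$. Flipping this sign shifts each earlier datum of block $(j,l')$, $l'\le l$, by $2\cdot4^{l'-l}$ in units of $h_{l'}$. It changes no other earlier datum. By (11) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, the two laws of the past data have affinity at least

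$$\exp\Big(-3\sum_{r\ge0}16^{-r}\Big)\ge e^{-4}.$$

The two values of $\theta^\top\varphi_i$ differ by $2h_l$. Le Cam's inequality, $\int\min\{P,Q\}\ge\frac12(\int\sqrt{PQ})^2$, therefore gives $\Pr(|d_i|\ge h_l)\ge e^{-8}/4$.

The scale $\lambda_i$ is independent of $d_i$, and $\sigma_i+\varepsilon\le2\sigma_i$. Hence

$$\mathbb E\mathcal L_i\ge\frac{e^{-8}}4\sum_{k<K}\alpha2^{3k/2}\,2^{-3(k+1)/2}=\frac{e^{-8}}{2^{11/2}}\sqrt K\,n^{-3/4}.$$

Summing over the $pJn$ instants gives a constant times $pJ\,n^{1/4}\sqrt K$, which is at least $c_0\Delta$. This is an average over $\theta$ and the $\sigma_i$, so some fixed choice of them attains the bound. ■
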